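# Optimal control of gradient flows without uniqueness via the Weighted Energy-Dissipation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for gradient flows in which one control may generate many states. The state equation is replaced by the global minimization of the Weighted Energy-Dissipation (WED) functional. This minimization discards some solutions of the flow. We prove that the resulting bilevel problems nevertheless Γ-converge to the original problem, posed on *all* solutions, provided that constraints on the control are relaxed by a vanishing tolerance. The result covers $C^1$ perturbations of convex energies and reaction-diffusion equations with discontinuous reactions, where every Filippov solution is recovered. The main step shows that a prescribed solution is the strong limit of unique global WED minimizers after a vanishing correction of the control. It rests on a concave penalization with a time delay, which the exponential weight turns into a restoring force.

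## 1. Introduction

We study the optimal control of the gradient flow
$$\dot y+\partial\phi(y)\ni u\quad\text{a.e. in }(0,T),\qquad y(0)=y^0, \tag{1.1}$$
in a Hilbert space $H$, when the control $u$ does not determine the state $y$. Let $S(u)$ be the set of all solutions, $U$ the set of admissible controls, and $J$ the target functional. The problem reads
$$\min P(y,u),\qquad P(y,u)=\begin{cases}J(y,u)&\text{if }u\in U,\ y\in S(u),\\ \infty&\text{otherwise.}\end{cases}\tag{$\mathcal P$}$$

The *Weighted Energy-Dissipation* (WED) method replaces (1.1) by the minimization of
$$W_\varepsilon(y,u)=\int_0^Te^{-t/\varepsilon}\Big(\frac\varepsilon2\|\dot y\|^2+\phi(y)-(u,y)\Big)\,dt$$
over $K(y^0)=\{y\in H^1(0,T;H):y(0)=y^0,\ \phi\circ y\in L^1(0,T)\}$. We write $S_\varepsilon(u)$ for the set of global minimizers. Given a tolerance $\delta_\varepsilon\ge0$, we consider the bilevel problem
$$\min P_\varepsilon(y,u),\qquad P_\varepsilon(y,u)=\begin{cases}J(y,u)&\text{if }\operatorname{dist}(u,U)\le\delta_\varepsilon,\ y\in S_\varepsilon(u),\\ \infty&\text{otherwise,}\end{cases}\tag{$\mathcal P_\varepsilon$}$$
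where the distance is that of $L^2(0,T;H)$.

Fukao, Stefanelli, and Voso [4] introduced this approximation, with $\delta_\varepsilon=0$. They proved that $P_\varepsilon$ Γ-converges to $P$ if $\phi$ is $\kappa$-convex and $U$ is compact. In that case the flow is unique and is the limit of the WED minimizers [10], so the control can be kept fixed along a recovery sequence. Penalizations by other global functionals are studied in [12].

The WED method itself reaches far beyond uniqueness. It applies to nonconvex energies [1], to nonpotential perturbations [8], and in metric spaces [5, 13]. These results show that limits of minimizers are solutions. The converse fails, and minimization of weighted functionals has in fact been proposed as a selection criterion [7]. One might therefore expect $(\mathcal P_\varepsilon)$ to converge to a problem posed on the selected solutions only, with a larger optimal value.

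The aim of this paper is to show that, for two large classes of energies, no selection survives in the control problem. Our main result, Theorem 2.2, states that
$$P_\varepsilon\xrightarrow{\ \Gamma\ }P\qquad\text{and}\qquad\min P_\varepsilon\to\min P .$$
The first class consists of approximately convex energies and contains the sums of a convex and a $C^1$ function. The second corresponds to $y_t-\Delta y=f(y)+u$ with $f$ discontinuous. Here diffusion is essential, as the corresponding statement for ordinary differential equations is false. The set $U$ need not be compact. The tolerance plays no role for unconstrained controls, and cannot be removed in general.

The core is Theorem 2.1, which makes a prescribed solution $y$ the limit of global WED minimizers by slightly changing the control. In a causal scheme one could observe the state and correct the force step by step. A WED minimizer, however, reacts to future forces. Nor is it enough to make $y$ a critical point, since $W_\varepsilon(\cdot,u)$ may be nonconvex for every $\varepsilon$. Our idea is to *subtract* from $W_\varepsilon(z,u)$ the convex term
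$$M\int_0^Te^{-t/\varepsilon}\|w(t)-2w(t-h)\|^2\,dt,\qquad w=z-y,\quad h=\varepsilon\log4 .$$
By convexity, a minimizer of the difference is a global WED minimizer for a corrected control, as in the duality theory for differences of convex functions [16]. The new point is that, because of the weight, the correction is close to $-Mw$. Thus a concave penalty attracts the trajectory to $y$.

Results of this kind are called reverse approximations, following [9]. The closest one known to us is due to Fleißner and Savaré [3]. They obtain every finite-dimensional gradient flow of a $C^1$ energy as a minimizing movement, after a time-independent perturbation of the energy. Both their scheme and their perturbations differ from ours. The idea of absorbing a restoring force into the control has been used for viscous approximations of rate-independent systems [6].

Section 2 contains the statements and three examples, and Section 3 the basic estimates. Theorem 2.1 is proved in Section 4. In Section 5 we identify the limit of the constraint $y\in S_\varepsilon(u)$, and in Section 6 we prove Theorem 2.2.

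## 2. Statement of main results

We abbreviate $L^2=L^2(0,T;H)$ and $H^1=H^1(0,T;H)$. The symbol $\|\cdot\|_2$ denotes the norm of $L^2$ and of $L^2(0,T)$. We always assume the following.

**(A1)** $H$ is a separable real Hilbert space, $\phi:H\to(-\infty,\infty]$ is lower semicontinuous, $\phi(y^0)<\infty$, and $\phi(x)\ge-a(1+\|x\|^2)$ for some $a\ge0$.

Set $b=a+1$ and $\Phi(x)=\phi(x)+b(1+\|x\|^2)\ge1+\|x\|^2$. We denote by $D(\phi)$ the effective domain and by $\partial\phi$ the Fréchet subdifferential. A *solution* of (1.1) is a curve $y\in K(y^0)$ with $u-\dot y\in\partial\phi(y)$ a.e.

The *convexity defect* $\omega(x,x')\in[0,\infty]$ is the least constant such that
$$\phi((1-r)x+rx')\le(1-r)\phi(x)+r\phi(x')+r(1-r)\,\omega(x,x')\|x-x'\|\quad\forall r\in(0,1).\tag{2.1}$$
By lower semicontinuity it suffices to take $r$ rational, so $\omega$ is Borel. Letting $r\to0$ gives
$$\phi(x')\ge\phi(x)+(\xi,x'-x)-\omega(x,x')\|x'-x\|\qquad\forall\xi\in\partial\phi(x).\tag{2.2}$$

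We call a curve $y$ *regular* if there are $\rho>0$ and $g_s\in L^2(0,T)$, $0<s\le\rho$, such that
$$\sup_{\|x-y(t)\|\le s}\omega(y(t),x)\le g_s(t)\ \text{ for a.e. }t,\qquad\lim_{s\to0}\|g_s\|_2=0 .\tag{2.3}$$

The energy is *approximately convex* [11] if $\omega(x,x')\to0$ whenever $x$ and $x'$ tend to the same point. This holds for the sum of a convex and a $C^1$ function. For such energies and every continuous curve $y$, compactness of $y([0,T])$ gives
$$\omega_y(s):=\sup\{\omega(x,x'):t\in[0,T],\ \|x-y(t)\|\le s,\ \|x'-y(t)\|\le s\}\to0\tag{2.4}$$
as $s\to0$. In this case *every* solution is regular.

Our first result requires no compactness.

**Theorem 2.1 (Recovery of a prescribed solution).** *Assume (A1). Let $u\in L^2$ and let $y$ be a regular solution of (1.1). For all small $\varepsilon$ there is $u_\varepsilon\in L^2$ such that $W_\varepsilon(\cdot,u_\varepsilon)$ has exactly one minimizer $y_\varepsilon$, and*
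$$u_\varepsilon\to u\ \text{ in }L^2,\qquad y_\varepsilon\to y\ \text{ in }H^1 .$$
*If moreover, for some $L>0$ and $\alpha\in(0,1)$,*
$$\omega(x,x')\le L\big(\|x-x'\|^\alpha+\|x-x'\|\big)\qquad\forall x,x'\in H,\tag{2.5}$$
*then one can arrange that $\|u_\varepsilon-u\|_2=O(\varepsilon^{\alpha/(1+\alpha)})$.*

For the control problem we make two further assumptions.

**(A2)** One of the following holds.

- **(a)** $\phi$ is approximately convex, the sublevels of $\Phi$ are compact, and $S(u)$ is the set of solutions of (1.1).
- **(b)** $H=L^2(\Omega)$ with $\Omega\subset\mathbb R^N$ open and bounded, and
$$\phi(x)=\int_\Omega\Big(\frac12|\nabla x|^2-F(x)\Big)\ \text{ on }H^1_0(\Omega),\qquad F(\sigma)=\int_0^\sigma f,$$
with $\phi=\infty$ elsewhere. Here $f$ is right-continuous, has left limits, and $|f(\sigma)|\le L(1+|\sigma|)$. Let $f_*(\sigma)$ and $f^*(\sigma)$ be the minimum and the maximum of $f(\sigma-)$ and $f(\sigma)$. Then $S(u)$ is the set of *Filippov solutions*, namely of those $y\in K(y^0)$ with $\Delta y\in L^2$ and
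$$f_*(y)\le y_t-\Delta y-u\le f^*(y)\quad\text{a.e. in }Q=(0,T)\times\Omega .$$

**(A3)** $U\subset L^2$ is nonempty and weakly sequentially closed. The functional $J:H^1\times L^2\to[0,\infty)$ is strongly continuous and weakly sequentially lower semicontinuous. Either $U$ is bounded, or $\inf_yJ(y,u)\to\infty$ as $\|u\|_2\to\infty$.

Case (a) contains all $C^1$ energies on $\mathbb R^N$ that satisfy (A1). It also contains the Dirichlet problem for the systems $y_t-\Delta_py=\nabla G(y)+u$, with $p\ge2$ and $\nabla G$ merely continuous and of linear growth. In case (b) the sublevels of $\Phi$ are compact by Rellich's theorem. Assumption (A3) allows the usual choice $U=L^2$ and $J=\|y-y_d\|_2^2+\nu\|u\|_2^2$ with $\nu>0$.

**Theorem 2.2 (WED approach to optimal control without uniqueness).** *Assume (A1)–(A3). There are numbers $\delta^0_\varepsilon\to0$, independent of $J$, such that the following holds whenever $\delta_\varepsilon\ge\delta_\varepsilon^0$ and $\delta_\varepsilon\to0$.*

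*i) Problems $(\mathcal P)$ and, for small $\varepsilon$, $(\mathcal P_\varepsilon)$ admit solutions.*

*ii) $P_\varepsilon$ Γ-converges to $P$ in $H^1\times L^2$ in the sense of Mosco. That is, the $\liminf$ inequality holds along weakly convergent sequences, and there are strongly convergent recovery sequences.*

*iii) $\min P_\varepsilon\to\min P$. As $\varepsilon\to0$, every sequence of solutions of $(\mathcal P_\varepsilon)$ has a subsequence converging weakly to a solution of $(\mathcal P)$.*

*iv) If $U=L^2$, one can take $\delta^0_\varepsilon=0$. In case (a) with (2.5), one can take any $\delta^0_\varepsilon\to0$ with $\delta^0_\varepsilon\,\varepsilon^{-\alpha/(1+\alpha)}\to\infty$.*

We do not identify the limit for arbitrary energies satisfying (A1). The last two examples below show that solutions may then be lost.

### 2.1. Three examples

In all three examples $y^0=0$.

*The tolerance is needed.* Let $H=\mathbb R$, $\phi(x)=-\frac23|x|^{3/2}$, $U=\{0\}$, and $J=|y(T)|^2$. Since $y=0$ is a solution, $\min P=0$.

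If $z\in S_\varepsilon(0)$, then $|z|\in S_\varepsilon(0)$, so we may assume $z\ge0$. Also $z\not\equiv0$, because the curve $t\mapsto rt$ has negative WED value for small $r>0$. The Euler–Lagrange problem gives
$$\dot z(t)=\frac1\varepsilon\int_t^Te^{(t-s)/\varepsilon}\sqrt{z(s)}\,ds .$$
Hence $z$ is increasing and positive on $(0,T]$, and $\frac{d}{dt}2\sqrt z\ge1-e^{(t-T)/\varepsilon}$. With $\delta_\varepsilon=0$ and $\varepsilon<T$ we obtain $\min P_\varepsilon\ge(T-\varepsilon)^4/16$.

*Diffusion is needed in case (b).* Let $H=\mathbb R$ and $\phi(x)=-|x|$, so that $y=0$ is a Filippov solution for $u=0$. Suppose that $z_\varepsilon\in S_\varepsilon(u_\varepsilon)$, $u_\varepsilon\to0$ in $L^2$, and $z_\varepsilon(T)\to0$. Inequality (3.2) below, with $\beta=0$, gives $\dot z_\varepsilon\to0$ in $L^2$.

Compare $z_\varepsilon$ with $z_\varepsilon\pm(t-s)^+$, choosing the sign of $z_\varepsilon(s)$. This yields
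$$0\le\int_s^Te^{(s-t)/\varepsilon}\Big(\frac\varepsilon2-(t-s)+\varepsilon|\dot z_\varepsilon|+2|z_\varepsilon(t)-z_\varepsilon(s)|+(t-s)|u_\varepsilon|\Big)dt .$$
Integrating over $s\in(0,T/2)$ and dividing by $\varepsilon^2$, we get $T/4\le3\|\dot z_\varepsilon\|_{L^1}+\|u_\varepsilon\|_{L^1}+o(1)$, a contradiction.

*Regularity is needed in Theorem 2.1.* Let $H=\mathbb R^2$. Let $\phi(x)=-|x_2|^{5/4}$ on the three branches $\{x_1\ge0,\ x_2\in\{0,\pm x_1^4\}\}$, and $\phi=\infty$ elsewhere. Then $y=(t,0)$ solves (1.1) with $u=(1,0)$. Suppose that $z_\varepsilon\in S_\varepsilon(u_\varepsilon)$ and $(z_\varepsilon,u_\varepsilon)\to(y,u)$.

After its last visit to the origin, $z_\varepsilon$ has the form $(\zeta,0)$ with $\zeta>0$. There, the Euler–Lagrange problem gives $|\dot\zeta|\le1+\|u_\varepsilon-u\|_2/\sqrt{2\varepsilon}$, so $\varepsilon\dot\zeta^2\to0$ uniformly. Replacing this arc by $(\zeta,\pm\zeta^4)$ changes $W_\varepsilon$, on average over the two signs, by $\int e^{-t/\varepsilon}\zeta^5(8\varepsilon\zeta\dot\zeta^2-1)\,dt$. This is negative for small $\varepsilon$, contradicting minimality.

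## 3. Preliminary lemmas

From now on $\varepsilon\le1/(32b^2)$. The letter $c$ denotes constants independent of $\varepsilon$ and $M$. We also equip $L^2$ with the equivalent scalar product
$$\langle v,w\rangle_\varepsilon=\int_0^Te^{-t/\varepsilon}(v,w)\,dt$$
and the associated norm $|\cdot|_\varepsilon$. The tools of this section are standard in WED theory: a weighted Poincaré inequality and time reparametrizations [13, 14], and variations along segments [2]. We prove the versions we need.

**Lemma 3.1 (Coercivity).** *Let $u,y\in L^2$ and $0\le M\varepsilon\le1/256$. There is a constant $C$, independent of $x$, such that*
$$W_\varepsilon(x,u)-4M|x-y|_\varepsilon^2\ge\frac\varepsilon4|\dot x|_\varepsilon^2-C\qquad\forall x\in K(y^0).\tag{3.1}$$

*Proof.* Integration by parts gives $|x-y^0|_\varepsilon^2\le2\varepsilon\langle x-y^0,\dot x\rangle_\varepsilon$, hence $|x-y^0|_\varepsilon\le2\varepsilon|\dot x|_\varepsilon$. Up to an integrable function independent of $x$,
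$$\phi(x)-(u,x)-4M\|x-y\|^2\ge-(2a+1+8M)\|x-y^0\|^2 .$$
Since $16\varepsilon(2a+1+8M)\le1$, the claim follows. ∎

**Lemma 3.2 (Energy estimates).** *Let $z\in S_\varepsilon(u)$ and $\beta\ge0$. Then*
$$\int_0^Te^{-\beta t}\Big(\big(1-\tfrac{\varepsilon\beta}2\big)\|\dot z\|^2+\beta\phi(z)-(u,\dot z)\Big)dt+e^{-\beta T}\phi(z(T))\le\phi(y^0).\tag{3.2}$$
*If $\beta\ge8b^2$ and $\varepsilon\beta\le1/2$, then*
$$\int_0^Te^{-\beta t}\Big(\frac14\|\dot z\|^2+\frac\beta2\Phi(z)\Big)dt\le\Phi(y^0)+\int_0^Te^{-\beta t}\|u\|^2dt.\tag{3.3}$$
*In particular,*
$$\|z\|_{H^1}^2+\int_0^T\Phi(z)\,dt\le c\,(1+\|u\|_2^2).\tag{3.4}$$

*Proof.* For small $r>0$ define the increasing function $t_r$ by
$$e^{-t_r(s)/\varepsilon}=e^{-s/\varepsilon}-re^{-\beta s},$$
and let $s_r<T$ satisfy $t_r(s_r)=T$. Define $z_r\in K(y^0)$ by $z_r=y^0$ on $[0,t_r(0)]$ and $z_r(t_r(s))=z(s)$ for $s\in[0,s_r]$. A change of variables gives
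$$\int_0^Te^{-t/\varepsilon}\phi(z_r)\,dt=\varepsilon r\phi(y^0)+\int_0^{s_r}\big(e^{-s/\varepsilon}-\varepsilon r\beta e^{-\beta s}\big)\phi(z)\,ds,$$
$$\int_0^Te^{-t/\varepsilon}\|\dot z_r\|^2dt=\int_0^{s_r}\big(e^{-s/\varepsilon}-r(2-\varepsilon\beta)e^{-\beta s}+O(r^2)\big)\|\dot z\|^2ds .$$
Moreover, $(z_r-z)/(\varepsilon r)\to-e^{t/\varepsilon-\beta t}\dot z$ in $L^2$ as $r\to0$. Since $\int_{s_r}^Te^{-s/\varepsilon}ds=\varepsilon re^{-\beta s_r}$, lower semicontinuity yields
$$\liminf_{r\to0}\frac1{\varepsilon r}\int_{s_r}^Te^{-s/\varepsilon}\phi(z)\,ds\ge e^{-\beta T}\phi(z(T)).$$
Dividing $W_\varepsilon(z_r,u)-W_\varepsilon(z,u)\ge0$ by $\varepsilon r$ and letting $r\to0$, we obtain (3.2).

Now add to (3.2) the identity obtained by integrating $\frac d{dt}\big[e^{-\beta t}b(1+\|z\|^2)\big]$. For $\varepsilon\beta\le1/2$ this gives
$$\int_0^Te^{-\beta t}\Big(\frac34\|\dot z\|^2+\beta\Phi(z)\Big)dt\le\Phi(y^0)+\int_0^Te^{-\beta t}(u+2bz,\dot z)\,dt .$$
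Since $(u+2bz,\dot z)\le\|u\|^2+4b^2\Phi(z)+\frac12\|\dot z\|^2$, we get (3.3). The choice $\beta=8b^2$ gives (3.4). ∎

**Lemma 3.3 (Variations along segments).** *Let $z\in S_\varepsilon(u)$, and let $x\in H^1$ with $\phi\circ x\in L^1(0,T)$. Let $\vartheta\ge0$ be Lipschitz, with $\vartheta(0)(x(0)-y^0)=0$ and $\vartheta\,\omega(x,z)\in L^1(0,T)$. Then*
$$\varepsilon\int_0^T\Big(\dot z,\frac d{dt}\big(\vartheta(x-z)\big)\Big)dt+\int_0^T\vartheta\Big((\dot z-u,x-z)+\phi(x)-\phi(z)+\omega(x,z)\|x-z\|\Big)dt\ge0 .$$

*Proof.* Set $z_r=z+re^{t/\varepsilon}\vartheta(x-z)$. For small $r>0$, (2.1) gives
$$\phi(z_r)\le\phi(z)+re^{t/\varepsilon}\vartheta\big(\phi(x)-\phi(z)+\omega(x,z)\|x-z\|\big),$$
so $z_r\in K(y^0)$. Insert this bound in $W_\varepsilon(z_r,u)\ge W_\varepsilon(z,u)$, divide by $r$, and let $r\to0$. ∎

**Lemma 3.4 (Compactness).** *Assume (A2). A sequence $(z_k)$ with $\|z_k\|_{H^1}+\int_0^T\Phi(z_k)\,dt$ bounded is relatively compact in $C([0,T];H)$.*

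*Proof.* The sequence is uniformly $1/2$-Hölder continuous. Every interval of length $\ell$ contains a time at which $\Phi(z_k)\le c/\ell$. So, for every small $\ell$, all values $z_k(t)$ lie within distance $c\sqrt\ell$ of one compact set. The Arzelà–Ascoli theorem applies. ∎

## 4. Recovery: proof of Theorem 2.1

Let $y$ be a regular solution with control $u$, and set $\xi=u-\dot y$. Let $M\ge1$, and let $\varepsilon$ be so small that $M\varepsilon\le1/256$ and $h:=\varepsilon\log4<T$.

### 4.1. The concave penalization

Extend the elements of $L^2$ by zero outside $(0,T)$, and define $B:L^2\to L^2$ by
$$(Bx)(t)=x(t)-2x(t-h).$$
This operator is injective. Since $e^{-h/\varepsilon}=1/4$, we have $|Bx|_\varepsilon\le2|x|_\varepsilon$, and the adjoint with respect to $\langle\cdot,\cdot\rangle_\varepsilon$ is
$$(B^*x)(t)=x(t)-\tfrac12x(t+h).$$

Consider the functional
$$\mathcal F(x)=W_\varepsilon(x,u)-M|B(x-y)|_\varepsilon^2,$$
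set equal to $\infty$ outside $K(y^0)$. By (3.1) it grows at least quadratically in the $H^1$ norm. By Fatou's lemma for $\Phi$, it is therefore strongly lower semicontinuous on $L^2$.

We use Stegall's variational principle [15]: a lower semicontinuous function which is bounded below on a closed ball of a Hilbert space attains its minimum there after subtraction of a suitable linear functional of arbitrarily small norm. We apply it on a large ball to $\mathcal F$, truncated at a large value. In view of the quadratic growth, we obtain $q\in L^2$ with $\|q\|_2\le\varepsilon$ such that $\mathcal F-\langle q,\cdot\rangle_\varepsilon$ has a global minimizer $z\in K(y^0)$. Put
$$w=z-y,\qquad v=2MB^*Bw,\qquad u_\varepsilon=u+q+v .$$

For every $x\in K(y^0)$, minimality gives
$$W_\varepsilon(x,u+q)-W_\varepsilon(z,u+q)\ge M|B(x-y)|_\varepsilon^2-M|Bw|_\varepsilon^2=M|B(x-z)|_\varepsilon^2+\langle v,x-z\rangle_\varepsilon .$$
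Equivalently, $W_\varepsilon(x,u_\varepsilon)\ge W_\varepsilon(z,u_\varepsilon)+M|B(x-z)|_\varepsilon^2$. As $B$ is injective,
$$S_\varepsilon(u_\varepsilon)=\{z\}.\tag{4.1}$$

### 4.2. The correction is a restoring force

Explicitly,
$$v(t)=M\begin{cases}4w(t)-4w(t-h)-w(t+h)&\text{if }t<T-h,\\ 2w(t)-4w(t-h)&\text{if }t>T-h.\end{cases}\tag{4.2}$$
In particular, $\|v\|_2\le9M\|w\|_2$.

Write $v=-Mw+R$ and $w_h(t)=w(t)-w(t-h)$. Then $R/M$ equals $4w_h(t)-w_h(t+h)$ for $t<T-h$, and $4w_h(t)-w(t)$ for $t>T-h$. Since $w(0)=0$, we have $\|w_h\|_2\le h\|\dot w\|_2$ and $\sup_t\|w(t)\|^2\le2\|w\|_2\|\dot w\|_2$. Therefore
$$\|R\|_2\le5Mh\|\dot w\|_2+M\big(2h\|w\|_2\|\dot w\|_2\big)^{1/2}\le\frac M2\|w\|_2+6Mh\|\dot w\|_2 .\tag{4.3}$$

Let $d(t)=\omega(y(t),z(t))$. By (2.2), $\phi(y)-\phi(z)\le-(\xi,w)+d\|w\|$. Lemma 3.3, with control $u_\varepsilon$ and $x=y$, then gives
$$\int_0^T\vartheta\big((\dot w,w)+M\|w\|^2\big)dt\le\int_0^T\vartheta\,\big(2d+\|R+q\|\big)\|w\|\,dt-\varepsilon\int_0^T\Big(\dot z,\frac d{dt}(\vartheta w)\Big)dt\tag{4.4}$$
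for every Lipschitz $\vartheta\ge0$ with $\vartheta d\in L^1(0,T)$.

Suppose that $d\in L^2(0,T)$. Take $\vartheta=1$ and use $-(\dot z,\dot w)\le\|\dot y\|^2/4$. For $X:=M\|w\|_2$ we find
$$X^2\le\big(2\|d\|_2+\|R\|_2+\varepsilon\big)X+\frac{M\varepsilon}4\|\dot y\|_2^2 .$$
Together with (4.3), this implies
$$X\le4\|d\|_2+12Mh\|\dot w\|_2+2\varepsilon+\sqrt{M\varepsilon}\,\|\dot y\|_2 .\tag{4.5}$$

### 4.3. The minimizer stays near $y$

Fix $M\ge1$ with $M>2\|g_\rho\|_2^2/\rho^2$. Constants $c_M$ may depend on $M$ but not on $\varepsilon$.

Let $\beta=8b^2+800M^2$ and $\varepsilon\le1/(2\beta)$. Then $e^{\beta h}\le2$, and (4.2) gives
$$\int_0^Te^{-\beta t}\|v\|^2dt\le100M^2\int_0^Te^{-\beta t}\|w\|^2dt .$$
Consequently,
$$\int_0^Te^{-\beta t}\|u_\varepsilon\|^2dt\le c_M+400M^2\int_0^Te^{-\beta t}\Phi(z)\,dt .$$
The last term can be absorbed in (3.3). Using also the first inequality in (4.3), we obtain
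$$\|z\|_{H^1}\le c_M,\qquad\|R\|_2\le c_M\sqrt\varepsilon .\tag{4.6}$$

We claim that $\|w\|<\rho$ on $[0,T]$ if $\varepsilon$ is small. Otherwise, let $\tau$ be the first time with $\|w(\tau)\|=\rho$. By (4.6), $\|w(t)-w(s)\|\le c_M|t-s|^{1/2}$, so $\tau>\varepsilon$ for small $\varepsilon$. On $(0,\tau)$ we have $d\le g_\rho$. Thus we may take $\vartheta(t)=\min\{1,(\tau-t)^+/\varepsilon\}$ in (4.4). For this choice,
$$\int_0^T\vartheta(\dot w,w)\,dt=\frac1{2\varepsilon}\int_{\tau-\varepsilon}^\tau\|w\|^2dt\ge\frac{\rho^2}2-c_M\sqrt\varepsilon,$$
$$\varepsilon\Big|\int_0^T\Big(\dot z,\frac d{dt}(\vartheta w)\Big)dt\Big|\le\varepsilon\|\dot z\|_2\|\dot w\|_2+\rho\int_{\tau-\varepsilon}^\tau\|\dot z\|\,dt\le c_M\sqrt\varepsilon .$$
Since $2d\|w\|\le M\|w\|^2+g_\rho^2/M$ on $(0,\tau)$, inequality (4.4) yields
$$\frac{\rho^2}2\le\frac{\|g_\rho\|_2^2}M+c_M\sqrt\varepsilon .$$
This is false for small $\varepsilon$, which proves the claim.

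Hence $d\le g_\rho$ on $(0,T)$, and (4.5) applies. By (4.6), there is $\varepsilon_M>0$ such that
$$d\le g_\rho\quad\text{and}\quad M\|w\|_2\le4\|d\|_2+1/M\qquad\text{for all }\varepsilon\le\varepsilon_M.\tag{4.7}$$

### 4.4. Convergence of the controls

Let $M=M(\varepsilon)\to\infty$ so slowly that $\varepsilon\le\varepsilon_{M(\varepsilon)}$, and write $y_\varepsilon=z$. By (4.7), $w\to0$ in $L^2$. For every $s\in(0,\rho]$ we have
$$d\le g_s+g_\rho\mathbf 1_{\{\|w\|>s\}},$$
so $\limsup_{\varepsilon\to0}\|d\|_2\le\|g_s\|_2$. By (2.3), $\|d\|_2\to0$. A second use of (4.7) gives $\|v\|_2\le9M\|w\|_2\to0$. Hence $u_\varepsilon\to u$.

Under (2.5) we choose instead $M=\varepsilon^{-(1-\alpha)/(1+\alpha)}$, so that $M\to\infty$ and $M\varepsilon\to0$. Now $d$ is bounded, and (4.5) holds without the argument of Section 4.3. Hölder's inequality gives $\|d\|_2\le c\big((X/M)^\alpha+X/M\big)$, and (3.4) gives $\|\dot w\|_2\le c(1+X)$. Thus
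$$X\le c\,(X/M)^\alpha+c\,(M^{-1}+M\varepsilon)X+c\sqrt{M\varepsilon}.$$
By Young's inequality, for small $\varepsilon$,
$$X\le c\big(M^{-\alpha/(1-\alpha)}+\sqrt{M\varepsilon}\big)\le c\,\varepsilon^{\alpha/(1+\alpha)} .$$
This gives the stated rate, and again $w\to0$ in $L^2$.

### 4.5. Strong convergence of the states

By (3.4), $y_\varepsilon$ is bounded in $H^1$. As it converges to $y$ in $L^2$, it also converges weakly in $H^1$ and uniformly. Inequality (3.2) with $\beta=0$ gives
$$\limsup_{\varepsilon\to0}\|\dot y_\varepsilon\|_2^2+\phi(y(T))\le\phi(y^0)+\int_0^T(u,\dot y)\,dt .\tag{4.8}$$
In particular, $\phi(y(T))<\infty$.

Extend $y$ by $y(T)$ for $t>T$. Given $s\in(0,\rho]$, let $\ell>0$ be so small that $\|y(t+\ell)-y(t)\|\le s$ for all $t$. Apply (2.2) to $y(t)$ and $y(t+\ell)$, integrate, and divide by $\ell$:
$$\phi(y(T))-\frac1\ell\int_0^\ell\phi(y)\,dt\ge\int_0^T\Big(\xi(t),\frac{y(t+\ell)-y(t)}\ell\Big)dt-\|g_s\|_2\|\dot y\|_2 .$$
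Let $\ell\to0$, using lower semicontinuity at $y^0$, and then let $s\to0$. We get
$$\phi(y(T))-\phi(y^0)\ge\int_0^T(u-\dot y,\dot y)\,dt .$$
With (4.8), this shows that $\limsup\|\dot y_\varepsilon\|_2\le\|\dot y\|_2$. Hence $y_\varepsilon\to y$ in $H^1$, and Theorem 2.1 is proved. ∎

## 5. The limit of the WED constraint

In this section we assume (A1)–(A2).

**Lemma 5.1 (Limits of minimizers).** *Let $z_\varepsilon\in S_\varepsilon(u_\varepsilon)$ and $u_\varepsilon\rightharpoonup u$ in $L^2$ along a sequence $\varepsilon\to0$. Then a subsequence of $(z_\varepsilon)$ converges, uniformly and weakly in $H^1$, to some $y\in S(u)$.*

*Proof.* The convergence follows from (3.4) and Lemma 3.4. Fatou's lemma gives $y\in K(y^0)$.

*Case (a).* Fix $x\in D(\phi)$ and $s>0$ with $\omega_y(s)<\infty$. Apply Lemma 3.3 to the constant curve $x$, with $\vartheta$ compactly supported in the open set $I=\{t\in(0,T):\|x-y(t)\|<s\}$. For small $\varepsilon$ we have $\omega(x,z_\varepsilon)\le\omega_y(s)$ on $I$. We pass to the limit by Fatou's lemma. As $\vartheta$ is arbitrary,
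$$\phi(x)\ge\phi(y)+(u-\dot y,x-y)-\omega_y(s)\|x-y\|\quad\text{a.e. in }I .$$
Let $s$ range over small rationals, and $(x,\phi(x))$ over a countable dense subset of the graph of $\phi$. Then, for a.e. $t$, the inequality holds for all such $s$ and all $x$ with $\|x-y(t)\|<s$. By (2.4), $u-\dot y\in\partial\phi(y)$ a.e.

*Case (b).* Let $0\le\zeta\in C_c^\infty(Q)$. Comparing $z_\varepsilon$ with $z_\varepsilon\pm re^{t/\varepsilon}\zeta$ and letting $r\downarrow0$, we find
$$\int_Qf_*(z_\varepsilon)\zeta\le\int_Q\big(\varepsilon\dot z_\varepsilon\dot\zeta+\dot z_\varepsilon\zeta-z_\varepsilon\Delta\zeta-u_\varepsilon\zeta\big)\le\int_Qf^*(z_\varepsilon)\zeta .$$
The function $f_*$ is lower semicontinuous, $f^*$ is upper semicontinuous, and both grow at most linearly. Since $z_\varepsilon\to y$ in $L^2(Q)$, the distribution $y_t-\Delta y-u$ lies between $f_*(y)$ and $f^*(y)$. In particular it belongs to $L^2(Q)$, and $y\in S(u)$. ∎

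In case (b), Theorem 2.1 does not apply directly to solutions that rest at an upward jump of $f$. Let
$$\Sigma=\{\sigma\in\mathbb R:f(\sigma)>f(\sigma-)\},$$
which is a countable set. We first show that these jumps are the only obstruction, and then remove it by small oscillations in space.

**Lemma 5.2 (Solutions avoiding upward jumps).** *In case (b), let $y\in S(u)$ and assume that $\{y\in\Sigma\}\subset Q$ has measure zero. Then $y$ is a regular solution of (1.1).*

*Proof.* Set $m(\sigma,0)=0$ and, for $\delta>0$,
$$m(\sigma,\delta)=\sup\{(f(\sigma_2)-f(\sigma_1))^+:\ \sigma-\delta<\sigma_1<\sigma_2<\sigma+\delta\}.$$
This function is lower semicontinuous, nondecreasing in $\delta$, and bounded by $2L(1+|\sigma|+\delta)$. For $\sigma\notin\Sigma$ it tends to zero as $\delta\to0$.

Let $\sigma\notin\Sigma$, $p\in[f(\sigma),f(\sigma-)]$, $\sigma'\in\mathbb R$, and $\delta=|\sigma'-\sigma|$. Writing increments of $F$ as integrals of $f$, we get
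$$(1-r)F(\sigma)+rF(\sigma')-F((1-r)\sigma+r\sigma')\le r(1-r)\,\delta\,m(\sigma,\delta),\tag{5.1}$$
$$F(\sigma')-F(\sigma)-p\,(\sigma'-\sigma)\le\delta\,m(\sigma,\delta).\tag{5.2}$$

If $\|x-y(t)\|\le s$, the set $\{|x-y(t)|>\sqrt s\}\subset\Omega$ has measure at most $s$. Hence
$$\big\|m\big(y(t),|x-y(t)|\big)\big\|\le g_s(t):=\|m(y(t),\sqrt s)\|+2L\Big(s+s^{1/4}+\big\|(1+|y(t)|-s^{-1/4})^+\big\|\Big).$$
By dominated convergence, $g_s\to0$ a.e. and in $L^2(0,T)$ as $s\to0$. The Dirichlet integral is convex, so (5.1) gives (2.3). Likewise, (5.2) with $p=y_t-\Delta y-u$ gives
$$\phi(x)\ge\phi(y(t))+\big(u(t)-\dot y(t),x-y(t)\big)-g_s(t)\|x-y(t)\|$$
whenever $\|x-y(t)\|\le s$. Thus $u-\dot y\in\partial\phi(y)$ a.e. ∎

**Lemma 5.3 (Density).** *In case (b), every pair $(y,u)$ with $y\in S(u)$ is a strong limit in $H^1\times L^2$ of pairs satisfying the assumptions of Lemma 5.2.*

*Proof.* Let $p=y_t-\Delta y-u$ and $E=\{y\in\Sigma\}$, and fix $\eta>0$.

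*Localization.* Split $E$ into countably many measurable sets on which $y$ is constant and $p$ is almost constant. By regularity of Lebesgue measure, we find finitely many disjoint compact sets $C_i\subset E$, values $\sigma_i\in\Sigma$, weights $\lambda_i\in(0,1)$, and an open set $O$ with $E\subset O\subset Q$, such that
$$y=\sigma_i\ \text{ and }\ |p-p_i|\le\eta\ \text{ on }C_i,\qquad\int_{O\setminus\bigcup_iC_i}(1+|y|)^2\le\eta^2 .$$
Here $p_i=\lambda_if(\sigma_i)+(1-\lambda_i)f(\sigma_i-)$. Put $\gamma_i=f(\sigma_i)-f(\sigma_i-)>0$.

Choose disjoint open sets $O_i$ with $C_i\subset O_i\subset O$ and $\sum_i\gamma_i^2|O_i\setminus C_i|\le\eta^2$. Take $\chi_i\in C_c^\infty(O_i;[0,1])$ equal to $1$ on $C_i$. Finally, let $\chi_0$ be the sum of a $C^2$-convergent series of nonnegative functions in $C_c^\infty(O)$, such that $\chi_0>0$ on $O$.

*Oscillations.* Define the $1$-periodic function $Y_i$ by
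$$Y_i(\theta)=\frac{\gamma_i}2\begin{cases}(1-\lambda_i)\,\theta\,(\lambda_i-\theta)&\text{if }0\le\theta\le\lambda_i,\\ -\lambda_i\,(\theta-\lambda_i)(1-\theta)&\text{if }\lambda_i\le\theta\le1.\end{cases}$$
The derivatives match at the junctions, so $Y_i\in W^{2,\infty}(\mathbb R)$. Moreover,
$$p_i-Y_i''=f(\sigma_i)\ \text{ on }\{Y_i>0\},\qquad p_i-Y_i''=f(\sigma_i-)\ \text{ on }\{Y_i<0\}.\tag{5.3}$$

Let $\mathsf x_1$ be the first space coordinate, and set
$$y_k=y+\zeta_k,\qquad\zeta_k=k^{-2}\sum_{i\ge1}\chi_i\,Y_i(k\mathsf x_1)+\mu_k\chi_0,\qquad0<\mu_k<k^{-3}.$$
For fixed $k$ and $\sigma$, different values of $\mu_k$ give disjoint sets $\{y_k=\sigma\}\cap O$. Since $\Sigma$ is countable and $y_k=y\notin\Sigma$ outside $O$, we can choose $\mu_k$ so that $\{y_k\in\Sigma\}$ has measure zero.

Define $\tilde p_k=f(y_k)$ in $O$ and $\tilde p_k=p$ outside $O$. Then $y_k\in S(u_k)$ for
$$u_k=u-\Delta\zeta_k-\tilde p_k+p .$$

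*Estimates.* Clearly $y_k\to y$ in $H^1$, and $u_k=u$ outside $O$. Uniformly in $Q$,
$$\Delta\zeta_k=\sum_{i\ge1}\chi_iY_i''(k\mathsf x_1)+O(1/k).$$
On $C_i$, the function $\zeta_k$ tends to zero and has the sign of $Y_i(k\mathsf x_1)$, except on a set of vanishing measure. By (5.3), $\tilde p_k+\Delta\zeta_k\to p_i$ in $L^2(C_i)$. Hence $u_k-u\to p-p_i$ in $L^2(C_i)$.

On $O\setminus\bigcup_iC_i$ we have
$$|u_k-u|\le\sum_i\gamma_i\mathbf 1_{O_i}+2L(1+|y|)+O(1/k).$$
Altogether, $\limsup_k\|u_k-u\|_2\le(|Q|^{1/2}+1+2L)\,\eta$. As $\eta$ is arbitrary, the lemma follows. ∎

**Corollary 5.4 (Recovery of all solutions).** *For every $u\in L^2$ and $y\in S(u)$ there are, for small $\varepsilon$, pairs with $y_\varepsilon\in S_\varepsilon(u_\varepsilon)$ and $(y_\varepsilon,u_\varepsilon)\to(y,u)$ strongly in $H^1\times L^2$.*

*Proof.* In case (a) this is Theorem 2.1. In case (b), note that the pairs whose distance from the graph of $S_\varepsilon$ tends to zero form a closed set. Combine Theorem 2.1 with Lemmas 5.2 and 5.3. ∎

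## 6. Existence and convergence: proof of Theorem 2.2

### 6.1. Existence for Problem $(\mathcal P_\varepsilon)$

Fix $\varepsilon$. By Lemma 3.1 with $M=0$, a minimizing sequence for $W_\varepsilon(\cdot,u)$ is bounded in $H^1$. It therefore satisfies the assumptions of Lemma 3.4, and lower semicontinuity gives $S_\varepsilon(u)\ne\emptyset$.

Next, let $u_k\rightharpoonup u$ and $z_k\in S_\varepsilon(u_k)$. By (3.4) and Lemma 3.4, a subsequence of $(z_k)$ converges to some $z$, uniformly and weakly in $H^1$. For every $x\in K(y^0)$,
$$W_\varepsilon(z,u)\le\liminf_kW_\varepsilon(z_k,u_k)\le\lim_kW_\varepsilon(x,u_k)=W_\varepsilon(x,u),$$
so $z\in S_\varepsilon(u)$.

By (A3), the set $\{\operatorname{dist}(\cdot,U)\le\delta_\varepsilon\}$ is weakly sequentially closed, and the controls of a minimizing sequence for $P_\varepsilon$ are bounded. The Direct Method then provides a solution of $(\mathcal P_\varepsilon)$.

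### 6.2. Γ-convergence

Let $(y_\varepsilon,u_\varepsilon)\rightharpoonup(y,u)$, with $P_\varepsilon(y_\varepsilon,u_\varepsilon)$ bounded along a subsequence. Then $u\in U$, because $\delta_\varepsilon\to0$, and $y\in S(u)$ by Lemma 5.1. The lower semicontinuity of $J$ gives the $\liminf$ inequality.

For the recovery sequences, let $\mathcal G=\{(y,u):u\in U,\ y\in S(u)\}$. This set is nonempty by Section 6.1 and Lemma 5.1. Choose a dense sequence $(y^j,u^j)$ in $\mathcal G$, and let $(y^j_\varepsilon,u^j_\varepsilon)$ be given by Corollary 5.4. A diagonal argument provides $\delta_\varepsilon^0\to0$ such that, for each $j$,
$$\|u_\varepsilon^j-u^j\|_2\le\delta^0_\varepsilon\qquad\text{for all small }\varepsilon .$$
If $\delta_\varepsilon\ge\delta_\varepsilon^0$, the distance from $(y^j,u^j)$ to $\{P_\varepsilon<\infty\}$ therefore tends to zero. By density, the same holds for every pair in $\mathcal G$. Since $J$ is strongly continuous, this yields recovery sequences and proves ii).

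If $U=L^2$, the tolerance is irrelevant. In case (a) with (2.5), the rate in Theorem 2.1 shows that every $\delta^0_\varepsilon$ as in iv) has the required property. This proves iv).

### 6.3. Convergence of optimal pairs

By ii), $\limsup_{\varepsilon\to0}\min P_\varepsilon\le\inf P<\infty$. By (A3) and (3.4), the solutions $(y_\varepsilon,u_\varepsilon)$ of $(\mathcal P_\varepsilon)$ are then bounded in $H^1\times L^2$. Along any subsequence converging weakly to some $(y,u)$,
$$P(y,u)\le\liminf_{\varepsilon\to0}\min P_\varepsilon\le\limsup_{\varepsilon\to0}\min P_\varepsilon\le\inf P .$$
Hence $(y,u)$ solves $(\mathcal P)$, and the optimal values converge. This proves iii) and completes the proof of i). ∎
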